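# The Cost of Crossing a Plateau: Tight Unbiased Black-Box Bounds for Jump Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump function reports the distance from a query to a hidden $n$-bit target, except on a plateau of radius $\ell$ around the target and its complement. For plateaus of linear radius, the best known bounds on mutation-based search were $\Omega(n\log n)$ and $O(n^2)$ queries. We prove that the unary unbiased black-box complexity is $\Theta(n\log n+\ell^2)$ for all $\ell\le(1/2-\varepsilon)n$. The lower bound follows from a general theorem: if neighboring distances cannot be told apart with $m$ queries, then search takes $\Omega(mn)$ queries, whatever population or selection rule is used. For the widest plateau, we show that the binary unbiased complexity is $\Theta(n)$, and we improve both known bounds on the unary complexity.

## 1 INTRODUCTION

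Evolutionary algorithms, simulated annealing and other derivative-free learners search by perturbing earlier candidates and evaluating the results. When evaluations say little about which candidates are better, an algorithm has a choice. It can test each small change carefully, or it can keep many lineages alive and let weak evidence accumulate. The second approach is attractive because one evaluation carries information about every ancestor of the evaluated point.

Jump functions are a standard setting for this question. Doerr, Doerr and Kötzing (2015) showed that mutation can cross a plateau of linear radius in $O(n^2)$ queries. Their results leave open whether this is optimal, and how wide a plateau must be before it slows search at all.

We answer both questions. Quadratic time is optimal, and the slowdown begins at radius $\sqrt{n\log n}$. Testing one change at a time is optimal up to a constant factor.

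| Operators | Plateau radius | Previous bounds | This paper |
|---|---|---|---|
| Unary | $\ell\le(1/2-\varepsilon)n$ | $\Omega(n\log n)$ and $O(n^2)$; $\Theta(n\log n)$ if $\ell\le n^{1/2-\varepsilon}$ | $\Theta(n\log n+\ell^2)$ |
| Unary | $\ell=n/2-1$ | $\Omega(n\log n)$ and $O(n^{9/2})$ | $\Omega(n^2)$ and $O(n^{7/2})$ |
| Binary | $\ell=(1/2-\varepsilon)n$ | $O(n\log n)$ | $O(n)$ |
| Binary | $\ell=n/2-1$ | $\Omega(n)$ and $O(n\log n)$ | $\Theta(n)$ |

## 2 RELATED WORK

Droste, Jansen and Wegener (2006) introduced black-box complexity as a measure of the difficulty of search. Lehre and Witt (2012) restricted algorithms to operators that treat bit positions and bit values symmetrically. They proved that with one-parent operators, every function with a unique optimum requires $\Omega(n\log n)$ expected queries. Doerr, Doerr and Yang (2020) sharpened this bound for OneMax, and Lehre and Sudholt (2020) extended it to parallel search. Doerr et al. (2011) showed that two-parent operators solve OneMax in linear time.

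Doerr, Kötzing and Winzen (2011) observed that the distance of a point on a small plateau can be inferred by sampling points outside the plateau. Doerr, Doerr and Kötzing (2015) extended this idea to wide plateaus and obtained the previous upper bounds in the table. Buzdalov, Doerr and Kever (2016) studied jump functions without restrictions on the operators. Doerr (2020) surveys the area.

### 2.1 Distinctions from Prior Work

The $\Omega(n\log n)$ bound measures how rarely a mutation is an improvement. We must also account for the cost of recognizing an improvement. Our main contribution is a proof that these two costs multiply, even when evidence is shared across an adaptively grown family tree.

Several ingredients come from elsewhere. Exponential potentials are standard in drift analysis (Hajek, 1982), as are comparisons of expected sample counts in bandit lower bounds (Lai and Robbins, 1985). Absorbing a small shift gradually into later noise is the idea behind privacy amplification by iteration (Feldman et al., 2018). Our algorithms build on the sampling tests and opposing pairs of Doerr, Doerr and Kötzing (2015), and they correct errors by backtracking in the manner of Feige et al. (1994).

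## 3 BACKGROUND

Throughout, $n$ is even and sufficiently large.

### 3.1 Unbiased Search

The target is an unknown $z\in\{0,1\}^n$. We write $d(x)$ for the Hamming distance from $x$ to $z$. A query $x$ returns $F(d(x))$, where $F$ is a known function with a unique maximum at $0$.

A *$k$-ary unbiased algorithm* starts with a uniformly random query. Using the values seen so far and its own randomness, it then repeatedly chooses at most $k$ earlier queries and applies to them a random operator that commutes with the symmetries of the cube. The result is the next query. The *complexity* of $F$ is the least worst-case expected number of queries with which such an algorithm queries $z$.

These operators have a simple description (Bulanova and Buzdalov, 2018, Theorem 1). A unary operator chooses a *radius* $r$ and flips $r$ uniformly chosen positions of its parent. A binary operator does the same separately on the positions where its parents agree and those where they differ.

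In the unary case, a parent at distance $d$ has a child at distance $d+r-2J$, where $J$ has the hypergeometric law
$$h_d(j)=\binom dj\binom{n-d}{r-j}\Big/\binom nr .$$
Its mean is $rd/n$, and its variance is at most $r\min\{d,n-d\}/n$.

### 3.2 Jump Functions

For an integer $0\le\ell\le n/2-1$, define
$$\mathrm{Jump}_\ell(d)=\begin{cases}n-d&\text{if } d=0\text{ or }\ell<d<n-\ell,\\ 0&\text{otherwise.}\end{cases}$$
A query is *visible* if $\ell<d<n-\ell$. The case $\ell=n/2-1$ is the *extreme* jump function. An algorithm can simulate a wider plateau by discarding information, so the complexity is nondecreasing in $\ell$.

### 3.3 Normalized Algorithms

The *level* of $x$ is $D(x)=\min\{d(x),n-d(x)\}$. A *normalized* algorithm is a unary algorithm that uses only radii $1\le r\le n/2$ and receives the pair $(F(d),F(n-d))$ at each query.

A normalized algorithm can simulate any unary algorithm without extra queries, by storing each point up to complementation. Indeed, flipping $r$ positions is equivalent to flipping $n-r$ positions and complementing, and radii $0$ and $n$ require no new query. For lower bounds, it therefore suffices to bound the time a normalized algorithm takes to reach level $0$.

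We number the queries $1,2,\dots$. They form a rooted tree under the parent relation. Each query counts among its own descendants.

## 4 PRELIMINARIES

We now formalize what it means for neighboring distances to be hard or easy to distinguish. All proofs appear in the Appendix.

### 4.1 Opacity

An *$m$-probe* is a normalized algorithm whose first query is placed at a prescribed distance $d$, unknown to it, and which stops after $N$ queries, where $1\le N\le m$. We write $\mathbb E_dN$ for its expected length.

**Definition 4.1.** The function $F$ is **$m$-opaque** on an interval $I$ if every $m$-probe satisfies $\mathbb E_dN\le2\,\mathbb E_{d'}N$ for all $d,d'\in I$ with $|d-d'|=2$.

Opacity says that an algorithm cannot direct much more of a small budget to the better of two similar points. By complementation, opacity on $I$ implies opacity on $n-I$.

To establish opacity on a plateau, we use the fact that the noise in a mutation can hide a small shift.

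**Lemma 4.2 (Absorbing a Shift).** *Let $1\le d\le n/4-2$, $1\le r\le n/2$, $\mu=rd/n$ and $J\sim h_d$. There is a set $G=G(d,r)$ with $\Pr(J\notin G)\le16/\mu$ and the following property. For $\kappa\in[0,1]$, let $J'=J+1$ with probability $\kappa$ when $J\in G$, and let $J'=J$ otherwise. Then the law $\tilde h$ of $J'$ satisfies*
$$\mathrm{KL}(\tilde h\,\|\,h_{d+2})\le C\left(\frac{\kappa^2}{\mu}+\frac1d\right)$$
*for an absolute constant $C$.*

**Lemma 4.3 (Opacity of Plateaus).** *There is an absolute constant $c\in(0,1]$ such that $\mathrm{Jump}_\ell$ is $m$-opaque on $[L,5L]$ whenever $L\ge4$, $6L\le\min\{\ell,n/4\}$ and $1\le m\le cL^2/n$.*

### 4.2 Level Tests

**Definition 4.4.** A **$d$-test** of cost $m_d\ge1$ is a unary procedure that is given a query $x$ with $D(x)\in\{d,d+2,d+4,\dots\}$, makes at most $m_d$ further queries, and decides whether $D(x)=d$ with error probability at most $1/100$.

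**Lemma 4.5 (Tests for Wide Windows).** *Fix $\varepsilon>0$, and let $\ell\le(1/2-\varepsilon)n$ exceed a constant depending on $\varepsilon$. For $1\le d\le\ell$, $\mathrm{Jump}_\ell$ has a $d$-test of cost $O_\varepsilon(1+\ell d/n)$.*

**Lemma 4.6 (Tests for the Extreme Jump).** *For $1\le d\le n/2$, the extreme jump function has a $d$-test of cost $O(d^2\sqrt n)$.*

## 5 RESULTS

Our first two theorems hold for every $F$. We then apply them to jump functions.

### 5.1 The Cost of Opacity

Opacity is a local property, involving one subtree and a small budget. It nevertheless limits an entire search.

**Theorem 5.1 (The Cost of Opacity).** *Let $L,m$ be positive integers with $L\le n/1280$ and $m\le2^L$. If $F$ is $m$-opaque on $[L,5L]$, then for every unary unbiased algorithm,*
$$\Pr(z\text{ is found within }T\text{ queries})\le\frac{960\,(T+m)}{mn}.$$

The theorem places no restriction on memory, population size, selection or the adaptation of mutation strength.

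### 5.2 Search from Tests

In the other direction, tests with constant error suffice for search.

**Theorem 5.2 (Search from Tests).** *Suppose that $F$ has a $d$-test of cost $m_d$ for each $1\le d\le d_0$. Starting from a query known to have level $d_0$, a unary unbiased algorithm can find $z$ with*
$$O\Big(\sum_{d=1}^{d_0}\frac nd\,m_d\Big)$$
*expected queries.*

This is the order of the cost that single-bit local search would pay if its tests never erred.

### 5.3 The Unary Complexity of Jump Functions

The two general bounds meet whenever a constant fraction of the distances is visible.

**Theorem 5.3 (Unary Complexity of Jump Functions).** *For every $\ell$, the unary unbiased complexity of $\mathrm{Jump}_\ell$ is $\Omega(n\log n+\ell^2)$ and $O(n^{7/2})$. For fixed $\varepsilon>0$ and all $\ell\le(1/2-\varepsilon)n$, it is*
$$\Theta(n\log n+\ell^2).$$

Thus the complexity has the same order as that of OneMax if and only if $\ell=O(\sqrt{n\log n})$.

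### 5.4 Crossing with Two Parents

With a second parent, every plateau can be crossed in linear time.

**Theorem 5.4 (Crossing with Two Parents).** *For every $\ell$, the binary unbiased complexity of $\mathrm{Jump}_\ell$ is $O(n)$. For the extreme jump function it is $\Theta(n)$.*

On plateaus of linear radius, the best two-parent algorithm is therefore faster than every mutation-only algorithm by a factor of $\Omega(n)$.

## 6 CONCLUSION

We have related the cost of mutation-based search to the cost of distinguishing neighboring distances. This determines the unary complexity of jump functions for all $\ell\le(1/2-\varepsilon)n$. We have also determined the binary complexity of the extreme jump function.

We have not determined the unary complexity of the extreme jump function, which lies between $\Omega(n^2)$ and $O(n^{7/2})$. By Theorem 5.1, the upper bound would be tight if that function were $\Omega(n^{5/2})$-opaque on $[L,5L]$ for $L=\lfloor n/1280\rfloor$.

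## 7 APPENDIX

We use the standard inequalities $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$ and $\|\sqrt P-\sqrt Q\|_2^2\le\min\{\mathrm{KL}(P\|Q),\,2\,\mathrm{TV}(P,Q)\}$.

### 7.1 Lemmata

**Proof of Lemma 4.2 (Absorbing a Shift).** Let $e\in\{d,d+1\}$. The support of $h_{e+1}$ contains that of $h_e$, and on it
$$\frac{h_e(j)}{h_{e+1}(j)}=\frac{(e+1-j)(n-e)}{(e+1)(n-e-r+j)}=1+\frac{r(e+1)-j(n+1)}{(e+1)(n-e-r+j)}.$$
Since $n-e-r\ge n/4$, this ratio is at most $4$. Under $h_{e+1}$, the last numerator has second moment at most $2nr(e+1)+2(e+1)^2\le3n^2(e+1)$. Hence
$$\sum_j\frac{(h_e(j)-h_{e+1}(j))^2}{h_{e+1}(j)}\le\frac{48}{d}.\tag{1}$$

Let $G=\emptyset$ if $\mu<8$, and let $G=\{j:|j-\mu|\le\mu/4\}$ otherwise. Then $\Pr(J\notin G)\le16/\mu$, trivially in the first case and by Chebyshev's inequality in the second.

Put $h=h_d$ and $g=h\mathbf 1_G$, so that $\tilde h(j)-h(j)=\kappa(g(j-1)-g(j))$. We claim that
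$$\sum_j\frac{(g(j-1)-g(j))^2}{h(j)}\le\frac{244}{\mu}.\tag{2}$$
We may assume $\mu\ge8$. Only $3\mu/4\le j\le5\mu/4+1$ contribute. Since $\mu\le d/2$ and $\mu\le r/4$, these $j$ satisfy $h(j)>0$ and $(r+1-j)(d+1-j)\ge rd/4$. Therefore
$$\left|\frac{h(j-1)}{h(j)}-1\right|=\frac{|j(n+2)-(r+1)(d+1)|}{(r+1-j)(d+1-j)}\le\frac{4(|j-\mu|+1)}{\mu}.$$

The terms with $j-1,j\in G$ sum to at most $32(\mu+1)/\mu^2\le36/\mu$. The term $j=\min G$ equals $h(j)$, which is at most $64/\mu$ because $|j-\mu|\ge\mu/8$. At $j=\max G+1$ we have $h(j-1)\le3h(j)$, so that term is at most $9h(j)\le144/\mu$. This proves (2).

Finally, write $\tilde h-h_{d+2}=(\tilde h-h_d)+(h_d-h_{d+1})+(h_{d+1}-h_{d+2})$. Using $h_d\le4h_{d+1}\le16h_{d+2}$ with (1) and (2),
$$\mathrm{KL}(\tilde h\|h_{d+2})\le3\left(16\cdot\frac{244\kappa^2}{\mu}+5\cdot\frac{48}{d}\right).\qquad\square$$

**Proof of Lemma 4.3 (Opacity of Plateaus).** By averaging over its randomness, we may assume that the probe is deterministic. Fix $d,d+2\in[L,5L]$. Run the probe from distance $d$, obtaining distances $X_1,\dots,X_N$. We construct a second run that usually gives the same observations, and whose law is close to that of a run from $d+2$.

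*Budgets.* Give the root the budget $b_1=L/4$. Suppose that query $t$ has parent $u$, radius $r$ and distance $X_t=X_u+r-2J$.

- If $b_u=0$, set $b_t=0$.
- If $b_u>0$ and $J\in G(X_u,r)$, call $t$ *typical* and set $b_t=\max\{b_u-r,0\}$.
- If $b_u>0$ and $J\notin G(X_u,r)$, call $t$ *atypical* and set $b_t=b_u$.

Let $\zeta$ be the first time at which the radii of all atypical queries sum to more than $L/4$, with $\zeta=\infty$ if there is none. We make these definitions only up to time $\zeta$.

If $u<\zeta$ and $b_u>0$, the radii on the path to $u$ sum to at most $L/2$. Thus
$$L/2\le X_u\le6L-2,\tag{3}$$
and Lemma 4.2 applies to the children of $u$. Each step adds at most $16r/\mu=16n/X_u\le32n/L$ to the atypical sum in conditional expectation. By Markov's inequality,
$$\Pr(\zeta<\infty)\le\frac{128n}{L^2}\,\mathbb E_dN.\tag{4}$$

*The second run.* Declare the root *shifted*. Children of unshifted queries are unshifted. A child of a shifted query $u$ is shifted, except that a typical child becomes unshifted with probability $\kappa=\min\{1,r/b_u\}$, using an independent coin. The survival probabilities telescope. Given the first run, query $u$ is therefore shifted with probability $b_u/b_1$.

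For $t\le\min\{\zeta,N\}$, put $X'_t=X_t+2$ if $t$ is shifted and $X'_t=X_t$ otherwise. By (3), every shifted query before time $\zeta$ returns $(0,0)$ in both runs. The probe thus makes the same choices in both runs through query $\min\{\zeta,N\}$. After time $\zeta$, continue the second run using the true mutation law. Its length $N'$ equals $N$ when $\zeta=\infty$.

*The divergence.* Condition on the joint past of both runs. A step of the second run has the true mutation law unless $t\le\zeta$ and the parent $u$ is shifted. In that case $X'_t=X'_u+r-2J'$, with $J'$ as in Lemma 4.2, whereas the true law would draw $J'$ from $h_{X_u+2}$.

Since $\kappa^2\le r/b_u$, averaging over whether $u$ is shifted bounds the divergence of this step by
$$\frac{b_u}{b_1}\,C\left(\frac r{b_u}\cdot\frac n{rX_u}+\frac1{X_u}\right)\le\frac{10Cn}{L^2}.$$
Let $P$ and $P'$ be the laws of $N$ and $N'$, and let $Q$ be the law of the probe's length from distance $d+2$. The chain rule, convexity and data processing give $\mathrm{KL}(P'\|Q)\le10C(n/L^2)\,\mathbb E_dN$. Also, (4) bounds $\mathrm{TV}(P,P')$.

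All lengths are at most $m$, so the triangle inequality gives
$$\left|\sqrt{\mathbb E_dN}-\sqrt{\mathbb E_{d+2}N}\right|\le\sqrt m\,\|\sqrt P-\sqrt Q\|_2\le C'\sqrt{\frac{mn}{L^2}}\sqrt{\mathbb E_dN}$$
for an absolute constant $C'$. If $c$ is small enough, the right side is at most $\frac14\sqrt{\mathbb E_dN}$. Then $\mathbb E_{d+2}N/\mathbb E_dN\in[9/16,25/16]$. $\square$

**Proof of Lemma 4.5 (Tests for Wide Windows).** Put $a=\min\{\ell,\lfloor\varepsilon n/2\rfloor\}$, $r=\ell+a$ and $\rho=1-2r/n\ge\varepsilon$. Query
$$k=\left\lceil\frac{1600\,\ell(d+2)}{\varepsilon^2n}\right\rceil$$
children of $x$ with radius $r$, and let $\bar Y$ be their mean distance. Accept if all of them are visible and $|\bar Y-n/2|\ge\rho(n/2-d-1)$.

Write $D=D(x)$. The distance $Y$ of a child satisfies $|\mathbb EY-n/2|=\rho(n/2-D)$ and $\operatorname{Var}Y\le4rD/n$. By Chebyshev's inequality, $\bar Y$ falls on the wrong side of the threshold with probability at most
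$$\frac{4rD}{nk\rho^2(D-d-1)^2}\le\frac{8\ell(d+2)}{nk\varepsilon^2}\le\frac1{200}.$$

Since $\mathbb EY\in[r,n-r]$, an invisible child has $|Y-\mathbb EY|\ge a$. By the inequality of Hoeffding (1963) for sampling without replacement, some child is invisible with probability at most $2k\exp(-a^2/(2r))$. Here $k=O_\varepsilon(\ell)$ and $a^2/r=\Omega_\varepsilon(\ell)$, so this is at most $1/200$ for large $\ell$. $\square$

**Proof of Lemma 4.6 (Tests for the Extreme Jump).** If $d\ge n/2-1$, no other level is possible and the test accepts.

Otherwise we use radius $r=n/2-s$, for an integer $0\le s\le n/8$ with the parity of $d$, chosen below. A query of level $D\equiv d\pmod 2$ has a visible child with probability
$$p(D)=\binom D{(D-s)/2}\binom{n-D}{(n-D-s)/2}\Big/\binom nr.$$
Let $D^*\in\{n/2-1,n/2\}$ have the parity of $d$. Stirling's formula gives $p(D^*)=\Theta(n^{-1/2})$. For $s\le D<D^*$, cancelling factorials gives
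$$\ln\frac{p(D+2)}{p(D)}=\varphi(D+2)-\varphi(n-D),\qquad\varphi(y)=\ln\frac{y(y-1)}{y^2-s^2}.\tag{5}$$

*Case $d\le n/4$.* Take $s\in\{0,1\}$. Then $\varphi'(y)\ge1/(2y^2)$ for $y\ge2$. By (5), $p$ decreases along $d,d+2,\dots,D^*$, and $p(d+2)\le(1-\Omega(1/d))\,p(d)$. Also $p(d)\ge p(D^*)$.

*Case $d>n/4$.* Put $a=n/2-d\ge2$. Let $s$ be the largest integer of the required parity that is at most $\min\{n/8,n^{3/2}/a\}$. Then $s\ge3\sqrt n$, so on $[n/4,3n/4]$,
$$-\varphi'(y)=\frac{2s^2}{y(y^2-s^2)}-\frac1{y(y-1)}=\Theta(s^2/n^3).$$
By (5), $p$ increases along $d,d+2,\dots,D^*$, and
$$\ln\frac{p(d+2)}{p(d)}=\Theta\left(\frac{as^2}{n^3}\right)=\Omega(1/n),\qquad\ln\frac{p(D^*)}{p(d)}=O\left(\frac{a^2s^2}{n^3}\right)=O(1).$$

In both cases $p(d)=\Omega(n^{-1/2})$, and all alternatives lie on one side of $p(d)$ at relative distance $\Omega(1/d)$. By Chernoff's bound, thresholding the number of visible children among $O(d^2\sqrt n)$ gives a $d$-test. $\square$

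### 7.2 Proofs of Theorems

**Proof of Theorem 5.1 (The Cost of Opacity).** Take a normalized algorithm, and modify it so that once it finds a query of level $0$, all later queries are children of that query. Run it for $S=T+m$ steps. Write $d_u$ and $D_u$ for the distance and level of query $u$, and put $\beta=n/(320L)\ge4$.

Call a query *eligible* if all its proper ancestors have level greater than $2L$. Let $\psi_u=\beta^{-D_u}$ if $u$ is eligible, and $\psi_u=0$ otherwise. Call $u$ *heavy at time $t$* if it has at least $m$ descendants among the first $t$ queries. Ancestors of heavy queries are heavy. Define the nonincreasing record
$$R_t=\min\big(\{3L\}\cup\{D_u:u\text{ is eligible and heavy at time }t\}\big).$$

A pair $(u,t)$ with $t\le S$ is *active* if $t$ is one of the first $m$ descendants of $u$. Let
$$W=\sum_{(u,t)\text{ active}}\psi_u\,\beta^{R_{t-1}},\qquad W'=\sum_{(u,t)\text{ active},\ u\ne1}\psi_{\mathrm{parent}(u)}\,\beta^{R_{t-1}}.$$
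We show that success forces $W$ to be large, and that $\mathbb EW\le3S$.

*Step 1: success forces a large $W$.* Suppose the record falls by $g\ge1$ at time $t$. Then some eligible $u$ with $D_u=R_t$ has just become heavy. Each of its $m$ active pairs contributes at least $\beta^g\ge\beta g$ to $W$. Different times give different $u$, so $W\ge m\beta(3L-R_S)$.

If level $0$ is reached by time $T$, the entire path to that query is heavy at time $S$. The first query on this path with level at most $2L$ is eligible. Hence success implies
$$W\ge m\beta L=mn/320.\tag{6}$$

*Step 2: comparing $W'$ with $W$.* For fixed $t$, the queries $u$ with $(u,t)$ active form a path leading upward from $t$. The parent of each is also on this path, except for the parent of the highest. That parent, if it exists, is heavy at time $t-1$, so its term in $W'$ is at most $1$. Therefore
$$W'\le W+S.\tag{7}$$

*Step 3: applying opacity.* Fix $u$. Condition on the run before query $u$, and on the parent and radius chosen for $u$. This determines whether $u$ is eligible. Let $K(x)$ be the expected value of
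$$\sum_{t:\,(u,t)\text{ active}}\beta^{R_{t-1}}$$
when $d_u$ is set to $x$. For $0\le y\le3L$, let $N_y$ count the active pairs $(u,t)$ with $R_{t-1}\ge y$. Then
$$K(x)=\mathbb E_xN_0+\sum_{y=1}^{3L}(\beta^y-\beta^{y-1})\,\mathbb E_xN_y.$$

If $R_{u-1}<y$, then $N_y=0$. Otherwise $N_y$ is the length of the following $m$-probe with root $u$. The probe continues the algorithm, making the queries that descend from $u$ and simulating all other queries with private randomness. It can do so because the distances of all earlier queries have been fixed. It stops as soon as $u$ is heavy, the record is below $y$, or time $S$ is reached.

Until $u$ becomes heavy, every heavy query lies outside the subtree of $u$. The probe can therefore compute the record without knowing $x$. It follows that
$$K(x)\le2K(x')\quad\text{if }x,x'\in[L,5L]\text{ and }|x-x'|=2.\tag{8}$$
The same holds on the mirrored interval. For all $x,x'$ we also have $K(x)\le mK(x')$ and $K(x)\le m\beta^{3L}$.

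*Step 4: a parent near the record.* Suppose $u$ is eligible and its parent $v$ has $D_v\le4L$. Then $v$ is eligible. By symmetry, assume $d_v=D_v\in(2L,4L]$, and write $d_u=d_v+r-2J$.

The values of $K$ at the possible distances $d_u$ differ by a factor of at most $2^r$. For $r\le L$ this follows from (8), and for $r>L$ it follows from $m\le2^L$. Thus $K(d_u)\le2^r\bar K$, where $\bar K=\mathbb EK(d_u)$.

If $J<r/2$, then $d_u>d_v$ and $n-d_u\ge n/2-d_v>d_v$. Hence $\psi_u\le\psi_v/4$.

If $J=j\ge r/2$, then $j\ge1$, $\psi_u=\beta^{2j-r}\psi_v\le\beta^j\psi_v$, and $K(d_u)\le4^j\bar K$. Moreover,
$$\Pr(J=j)\le\binom rj\left(\frac{4L}n\right)^j\le\left(\frac{16L}n\right)^j.$$
Since $64L\beta/n=1/5$,
$$\mathbb E[\psi_uK(d_u)]\le\psi_v\bar K\Big(\frac14+\sum_{j\ge1}5^{-j}\Big)=\frac12\psi_v\bar K.\tag{9}$$

*Step 5: the remaining queries.* Suppose $u$ is the root or its parent has level greater than $4L$. Mutation is reversible with respect to the uniform distribution, so a step from distance $d$ reaches distance $x$ with probability at most $\binom nx/\binom nd$. In both cases, therefore, $\Pr(d_u=x)\le\binom nx/\binom n{4L}$. For $g\ge1$ this gives
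$$\Pr(D_u=4L-g)\le2(8L/n)^g=2(40\beta)^{-g}.$$
Hence $\mathbb E\psi_u\le2\beta^{-4L}$, and
$$\mathbb E[\psi_uK(d_u)]\le2m\beta^{-L}\le1.\tag{10}$$

Ineligible queries contribute nothing to $W$. Summing (9) and (10) over $u$ gives $\mathbb EW\le\frac12\mathbb EW'+S$. By (7), $\mathbb EW\le3S$. Markov's inequality and (6) now bound the probability of success by $960S/(mn)$. $\square$

**Proof of Theorem 5.2 (Search from Tests).** An exact $0$-test queries the complement of its input. If either point is $z$, the search ends. Otherwise the test rejects. Put $m_0=1$.

The algorithm keeps a stack of queries with claimed levels $d_0,d_0-1,\dots$. An entry is *true* if its claim is correct. The bottom entry is true and is never removed. A round with top entry $x$ and claim $d$ proceeds as follows.

1. Run the $d$-test on $x$. If it rejects, remove $x$ unless it is the bottom entry, and end the round.
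2. Create $M=\lceil5n/d\rceil$ children of $x$ with radius $1$, each with claim $d-1$.
3. Run the $(d-1)$-test on each child up to $q=\lceil\log_5(100M)\rceil$ times. Discard the child as soon as its rejections outnumber its acceptances.
4. Push the first surviving child, if there is one.

A single flip changes the level by exactly one. Each actual level therefore exceeds its claim by a nonnegative even number, and children of false entries are false.

A true child is discarded with probability at most $1/99$, by the gambler's ruin bound. A false child uses $O(1)$ tests in expectation and survives with probability at most $2^q100^{-q/2}\le1/(100M)$. A child of a true entry is true with probability between $d/n$ and $2d/n$. Thus a round costs $O((n/d)(m_d+m_{d-1}))$ expected queries.

From a true top entry, the round pushes a true child or finds $z$ with probability at least
$$1-\tfrac1{100}-e^{-5}-\tfrac1{99}-\tfrac1{100}>0.9.$$
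A false top entry is removed with probability at least $0.99$.

Let $\Psi$ be the claim of the highest true entry plus the number of false entries, with $\Psi=0$ once $z$ is found. In every round, $\Psi$ decreases with conditional probability at least $0.9$, and it never increases by more than one. By comparison with a biased random walk, it visits each value $O(1)$ times in expectation. Hence $O(1)$ expected rounds begin with a true top entry of claim $d$.

Each such round starts at most one excursion through false entries. By the same comparison, this excursion spends $O(9^{-j})$ expected rounds with exactly $j$ false entries. Summing over $j$, each claim is on top for $O(1)$ expected rounds in total. Summing the costs of these rounds proves the theorem. $\square$

**Proof of Theorem 5.3 (Unary Complexity of Jump Functions).** The optimum is unique, so the lower bound $\Omega(n\log n)$ of Lehre and Witt (2012) applies. It remains to prove $\Omega(\ell^2)$ when $\ell^2/n$ exceeds a large constant.

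Put $L=\lfloor\ell/1000\rfloor$ and $m=\lfloor cL^2/n\rfloor$. Then $m=\Omega(\ell^2/n)$ and $1\le m\le L$. The hypotheses of Lemma 4.3 and Theorem 5.1 hold. With $T=\lfloor mn/4000\rfloor$, the probability of success within $T$ queries is at most $1/2$. The expected number of queries is therefore $\Omega(mn)=\Omega(\ell^2)$.

For the upper bounds, sample uniformly until a query has distance $n/2$. This takes $O(\sqrt n)$ expected queries. Then apply Theorem 5.2 with $d_0=n/2$. For every $\ell$, Lemma 4.6 gives total cost
$$O\Big(\sum_{d\le n/2}\frac nd\,d^2\sqrt n\Big)=O(n^{7/2}).$$

If $\ell\le(1/2-\varepsilon)n$, monotonicity lets us assume that $\ell$ is large enough for Lemma 4.5. Levels above $\ell$ are tested by reading the value of the query. The total cost is
$$O_\varepsilon\Big(\sum_{d\le n/2}\frac nd+\sum_{d\le\ell}\frac nd\cdot\frac{\ell d}n\Big)=O_\varepsilon(n\log n+\ell^2).\qquad\square$$

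**Proof of Theorem 5.4 (Crossing with Two Parents).** It suffices to treat the extreme jump function. Find a visible query $x_0$ by uniform sampling.

A *$k$-pair* $(x,y)$ is obtained by flipping $x_0$ on disjoint sets $A$ and $B$, respectively, each of size $k$. It is *true* if $x_0$ agrees with $z$ throughout one of these sets and disagrees throughout the other. Equivalently, $x$ is either correct on all of $A\cup B$ or wrong on all of it. The $0$-pair $(x_0,x_0)$ is true, and a true $(n/2)$-pair contains $z$.

To *extend* a pair, flip in $x$ a uniform position where the two points agree. Then flip in $y$ a uniform position where they still agree. Both operations are binary and unbiased. For a true pair, exactly half of the positions outside $A\cup B$ are correct, so its extension is true with probability at least $1/4$. Extensions of false pairs are false.

A *midpoint* is obtained by flipping in $x$ a uniform $k$-subset of the $2k$ positions where $x$ and $y$ differ. For a true pair, all midpoints have the same distance from $z$. They are visible, because $x_0$ is one of them.

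For a false pair, fix one correct and one wrong position of $x$ in $A\cup B$. Exactly one of the two is flipped with probability at least $1/2$. Given this event and all other flips, the two possibilities are equally likely and give different distances. A midpoint is thus invisible with probability at least $1/4$.

To *check* a pair, we query $30$ midpoints and require all of them to be visible. True pairs always pass, and false pairs pass with probability less than $1/2000$.

Keep a stack of pairs, starting with $(x_0,x_0)$. In each round, remove the top pair if it fails a check or has $k=n/2$. Otherwise, create and check $20$ extensions, and push the first that passes, if any.

Each round uses $O(1)$ queries. With probability at least $0.9$, it removes a false top pair or pushes a true pair onto a true one. Let $\Psi$ be $n/2-k$ for the highest true $k$-pair, plus the number of false pairs. Until $z$ is found, $\Psi$ is positive and decreases by at least $0.8$ per round in expectation. The expected number of queries is therefore $O(n)$.

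The matching lower bound is the usual counting argument. Every unsuccessful query returns one of two values, so a deterministic algorithm finds fewer than $2^T$ targets within $T$ queries. Against a uniformly random target, every randomized algorithm thus needs at least $n$ queries with probability at least $1/2$. $\square$
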